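\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ucb}{\textup{\textsf{UCB1.CL}}}

\title{A Short Regret Proof for Contextual Bandits with Cross-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a contextual bandit with cross-learning, pulling an arm reveals its reward
in the current context and in certain other contexts, as specified by a
directed graph. Balseiro, Golrezaei, Mahdian, Mirrokni, and Schneider proved
that, for $K$ arms, $T$ rounds, stochastic rewards, and adversarial contexts,
their algorithm \ucb{} has regret $O(\sqrt{\overline\kappa KT\log T})$ and
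$O(\overline\kappa K\log T/\Delta^*)$. Here $\overline\kappa$ is the average
clique covering number of the graphs and $\Delta^*$ is the smallest positive
gap. We derive both bounds, in under a page, from one estimate on the $j$th
most costly round. The only outside result we use is Hoeffding's lemma. The
proof needs no linear program, layering, or clique cover, and it replaces
$\overline\kappa$ by the average maximum acyclic subgraph number
$\overline\lambda\le\overline\kappa$ with no extra logarithmic factor.

\medskip\noindent
\emph{Key words:} contextual bandits, cross-learning, upper confidence bounds,
feedback graphs
\end{abstract}

\section{Introduction}

A contextual bandit algorithm sees one of $C$ contexts in each of $T$ rounds,
responds with one of $K$ arms, and is judged against the best fixed map from
contexts to arms. Treating the contexts separately costs regret of order
$\sqrt{CKT}$. Often one can do much better, because an outcome in one context
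also tells the learner what the same arm would have earned in others. A bidder
who wins a first-price auction, for example, can compute the profit of that bid
for every value the item might have had.

\citet{BGMMS} named this phenomenon \emph{cross-learning} and modeled it with
one directed graph on the contexts for each arm. They single out as their main
technical contribution the analysis of an upper confidence bound algorithm,
\ucb{}, for stochastic rewards and adversarial contexts (their Theorem~1). Its
regret depends on the graphs and has no further dependence on $C$. The apparent
difficulty is that different contexts need different numbers of samples of an
arm, while all of them draw on a shared supply. In this paper we give a proof
that never has to account for how the samples are shared.

\subsection{Main Contributions}

The original proof sets aside the gaps below a cutoff, assigns a sample
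threshold to every arm--context pair, and splits the regret at these
thresholds. It bounds the first part by a linear program for each arm and each
clique of a cover, and the second by a union bound over pairs of sample sizes.
Finally, it optimizes the cutoff. We work with rounds instead of arm--context
pairs, and none of these steps is needed.

\begin{itemize}
\item \textbf{One estimate for both bounds.} Apart from a few rounds in which a
confidence interval fails, the $j$th most costly round costs
$O(\sqrt{\overline\lambda K\log T/j})$. This follows from one backward pass
through the rounds. Summing over $j$ gives the gap-dependent and
gap-independent bounds together.

\item \textbf{The full theorem, with a smaller graph invariant.} We analyze the
same algorithm, with the same confidence radius, on arbitrary directed graphs
that may differ between arms. Our constants are explicit, and the clique
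covering number gives way to the maximum acyclic subgraph number.
\end{itemize}

\subsection{Related Work}

The ingredients of our proof are known, and our contribution is the short route
through them. Upper confidence bounds of the form used here come from
\citet{ACF}. Bounding the cost of a round by a confidence width, as in
Lemma~\ref{lem:bad}, is textbook material \citep[e.g.,][]{FR}. Counting the
rounds with large width and then sorting them is an idea we take from the
eluder dimension analysis of \citet{RVR}. Extracting an acyclic set by
repeatedly deleting a vertex and its in-neighbors is a classical greedy
argument, which \citet[Lemma~10]{Alon} apply to the arms of an adversarial
bandit. Lemma~\ref{lem:good} applies it to rounds, in reverse order of time.

The closest earlier work is that of \citet{Dann} on reinforcement learning with
feedback graphs. With episodes of length one, their result gives regret
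$\tilde O(\sqrt{\overline\lambda KT})$ in our model for a different optimistic
algorithm. The improvement from $\overline\kappa$ to $\overline\lambda$ is
therefore theirs, up to logarithmic factors. Their analysis uses two lemmas on
sequences of vertex weights. One bounds a self-normalized sum by a potential
argument. The other is a pigeonhole inequality, proved by reducing to integer
and then binary weights. We do not need the first. Our Lemma~\ref{lem:good}
amounts to a special case of the second, and we prove it directly.

Another line of work sorts the rounds into layers. \citet{LTW} introduced this
technique for non-contextual bandits with undirected feedback graphs, and
\citet{Mehta} sharpened their analysis. Both group the layers into dyadic
phases, which gives a finer dependence on the gaps than we seek, at the price
of a logarithmic factor. \citet{HZW} and \citet{WHZ} study elimination
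algorithms that combine complete cross-learning with feedback across arms.
Adversarial rewards call for other algorithms \citep{BGMMS,SZ}, and we do not
treat them here.

\section{Model and Preliminaries}

We use the model of \citet{BGMMS}. Throughout, $T\ge2$, logarithms are natural,
and $[n]=\{1,\dots,n\}$.

\subsection{Stochastic Rewards with Cross-Learning between Contexts}

Each arm $i\in[K]$ comes with a directed \emph{cross-learning (CL) graph} $G_i$
on $[C]$ that contains every self-loop. An adversary fixes the contexts
$c_1,\dots,c_T$ before play begins. In round $t$ the learner sees $c_t$ and
picks an arm $I_t$. A table of rewards $r_{i,t}(c)\in[0,1]$ with means
$\mu_i(c)$ is then drawn, independently of everything so far. Entries of the
same table may be correlated. The learner collects $r_{I_t,t}(c_t)$ and
observes $r_{I_t,t}(c)$ for every edge $c_t\to c$ of $G_{I_t}$. Random contexts
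that are independent of the rewards are covered by conditioning on them.

Let $\pi(c)$ be an arm of largest mean in context $c$, and let
$\Delta_i(c)=\mu_{\pi(c)}(c)-\mu_i(c)$ be the \emph{gap} of arm $i$. We write
$\Delta^*$ for the smallest positive gap; if there is none, every algorithm has
expected regret zero. The \emph{cost} of round $t$ is
$\delta_t=\Delta_{I_t}(c_t)\in[0,1]$. Since $I_t$ is chosen before the rewards
of round $t$ are drawn, the expected regret is
\[
\E[\Reg]=\E\Big[\sum_{t=1}^T\big(r_{\pi(c_t),t}(c_t)-r_{I_t,t}(c_t)\big)\Big]
=\E\Big[\sum_{t=1}^T\delta_t\Big].
\]
We will use Hoeffding's lemma \citep{Hoeffding}: if a random variable $X$ takes
values in $[0,1]$, then $\E[e^{\theta(X-\E X)}]\le e^{\theta^2/8}$ for every
real $\theta$.

\subsection{Graph Invariants}

\begin{definition}[Clique Covering Number]
A \emph{clique} of a directed graph $G$ is a set of vertices any two of which
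are joined in both directions. The least number of cliques that partition the
vertices is denoted by $\kappa(G)$.
\end{definition}

\begin{definition}[Maximum Acyclic Subgraph Number]
A list $v_1,\dots,v_m$ of distinct vertices of $G$ is \emph{acyclic} if $G$ has
no edge $v_b\to v_a$ with $b>a$. The greatest length of an acyclic list is
denoted by $\lambda(G)$.
\end{definition}

Let $\overline\kappa=\frac1K\sum_i\kappa(G_i)$ and
$\overline\lambda=\frac1K\sum_i\lambda(G_i)$. An acyclic list meets each clique
at most once, so $1\le\overline\lambda\le\overline\kappa$.

\section{\ucb{} Algorithm for Stochastic Rewards}

In this section, we recall the algorithm, state its regret bound, and prove it.
\citet{BGMMS} maintain a count and an empirical mean for every arm--context
pair. Only those of the current context affect a decision, so we give notation
to those alone.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
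\textbf{\ucb{} Algorithm} \citep{BGMMS}

\smallskip
Let $\omega(n)=\sqrt{(2\log T)/n}$ and $\omega(0)=+\infty$. In round
$t=1,\dots,T$:
\begin{itemize}
\item For each arm $i$, collect the earlier rounds that revealed its reward in
context $c_t$:
\[
P_{i,t}=\{s<t:\ I_s=i\text{ and }c_s\to c_t\text{ in }G_i\},
\qquad \tau_{i,t}=|P_{i,t}|.
\]
\item Let $\overline r_{i,t}$ be the average of $r_{i,s}(c_t)$ over
$s\in P_{i,t}$, or $0$ if $P_{i,t}$ is empty.
\item Pull any arm $I_t$ that maximizes the index
$\overline r_{i,t}+\omega(\tau_{i,t})$.
\end{itemize}
\end{minipage}}
\end{center}

\subsection{Regret of \ucb{} Algorithm}

\begin{theorem}[Regret of \ucb{}]\label{thm:main}
Let $L=1+8\log T$. For all CL graphs, reward distributions, and context
sequences, \ucb{} satisfies
\[
\E[\Reg]\le
3\min\Big\{\sqrt{\overline\lambda KLT},\ \frac{\overline\lambda KL}{\Delta^*}\Big\}.
\]
In particular, its expected regret is both $O(\sqrt{\overline\kappa KT\log T})$
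and $O(\overline\kappa K\log T/\Delta^*)$.
\end{theorem}

The last sentence is Theorem~1 of \citet{BGMMS}. For intuition, suppose that
all the graphs are complete. Among the $j$ most costly rounds, at least $j/K$
pull the same arm. The latest of these has a sample from each of the others,
whatever their contexts were, so its confidence width is $O(\sqrt{KL/j})$. This
width bounds its cost, and hence the $j$th largest cost. For general graphs, we
repeat the step of passing to the latest round.

\subsection{Proof of Theorem~\ref{thm:main}}

Put $A=\overline\lambda KL$. Say that round $s$ \emph{informs} round $t$ if
$s\in P_{I_t,t}$, and let $N_t=\tau_{I_t,t}$ be the number of such rounds. Call
round $t$ \emph{good} if
\begin{equation}\label{eq:good}
\delta_t^2\,(N_t+1)\le L,
\end{equation}
and \emph{bad} otherwise. The first lemma is the usual confidence interval
argument.

\begin{lemma}[Bounding the Bad Rounds]\label{lem:bad}
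Each round is bad with probability at most $2K/T^3$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bad}]
Fix $t$ and an arm $i$, and let
$S=\sum_{s\in P_{i,t}}(r_{i,s}(c_t)-\mu_i(c_t))$. Because $c_t$ is fixed,
whether $s\in P_{i,t}$ is settled before the rewards of round $s$ are drawn.
Hoeffding's lemma, applied conditionally for $s=t-1,\dots,1$, thus gives
$\E[\exp(\theta S-\theta^2\tau_{i,t}/8)]\le1$ for every real $\theta$. Fix
$n\in[T]$. If $\tau_{i,t}=n$ and $|S|>n\omega(n)$, then for one of the two
values $\theta=\pm4\omega(n)$ the exponent exceeds $2n\omega(n)^2=4\log T$. By
Markov's inequality, this event has probability at most $2/T^4$.

Summing over $i$ and $n$, with probability at least $1-2K/T^3$ we have
$|\overline r_{i,t}-\mu_i(c_t)|\le\omega(\tau_{i,t})$ for all arms $i$. Then
the index of $\pi(c_t)$ is at least $\mu_{\pi(c_t)}(c_t)$, and the largest
index, that of $I_t$, is at most $\mu_{I_t}(c_t)+2\omega(N_t)$. Hence
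$\delta_t\le2\omega(N_t)$, and so $\delta_t^2N_t\le8\log T$. Adding
$\delta_t^2\le1$ gives \eqref{eq:good}.
\end{proof}

The second lemma holds on every sample path, and it replaces the linear
programs.

\begin{lemma}[Counting the Costly Good Rounds]\label{lem:good}
For every $x>0$, at most $A/x^2$ good rounds have cost at least $x$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Start with the set of these rounds. Mark its latest round, delete that round
and all rounds that inform it, and repeat until the set is empty. By
\eqref{eq:good}, each step deletes at most $L/x^2$ rounds.

Let $t_1>\dots>t_m$ be the marked rounds that pull arm $i$. For $b>a$, round
$t_b$ survived the step that marked $t_a$, so $G_i$ has no edge
$c_{t_b}\to c_{t_a}$. Since $G_i$ has all self-loops, the contexts
$c_{t_1},\dots,c_{t_m}$ are distinct, and they form an acyclic list. Thus
$m\le\lambda(G_i)$, and there are at most
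$\sum_i\lambda(G_i)=\overline\lambda K$ steps.
\end{proof}

Now list the positive costs of the good rounds as $d_1\ge\dots\ge d_M$.
Lemma~\ref{lem:good} with $x=d_j$ gives $d_j\le\sqrt{A/j}$, and with
$x=\Delta^*$ it gives $M\le A/(\Delta^*)^2$. Since also $M\le T$,
\[
\sum_{t\text{ good}}\delta_t\ \le\ \sum_{j=1}^M\sqrt{A/j}\ \le\ 2\sqrt{AM}
\ \le\ 2\min\{\sqrt{AT},\,A/\Delta^*\}.
\]
Each bad round costs at most $1$. By Lemma~\ref{lem:bad}, the expected number
of bad rounds is at most
$\min\{T,2K/T^2\}\le\min\{T,A\}\le\min\{\sqrt{AT},A/\Delta^*\}$. Adding the two
contributions proves Theorem~\ref{thm:main}.\qed

\section{Discussion on the Model and the Bounds}

The following remarks are not used in the proof.

\paragraph{Dependence on the graph.}
When all CL graphs equal $G$, \citet[Theorem~6]{BGMMS} give a lower bound of
$\Omega(\sqrt{\lambda(G)KT})$ for every algorithm (with $T$ large relative to
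$\lambda(G)K$). Theorem~\ref{thm:main} shows that \ucb{} meets this bound within
a factor $O(\sqrt{\log T})$ on every graph.

\paragraph{Contexts fixed in advance.}
Lemma~\ref{lem:bad} examines one context per round, which is why no $\log C$
appears. It relies on the contexts being chosen before play, as they are in the
original model. The theorem is false without this assumption. Take two arms
with complete CL graphs, and let the contexts be the $T$-element subsets of
$[4T]$. Draw $\xi_1,\dots,\xi_T$ independently and uniformly from $[4T]$, and
set
\[
r_{1,t}(c)=\mathbb I(\xi_t\notin c),\qquad r_{2,t}(c)=\mathbb I(\xi_t\in c).
\]
The means are $3/4$ and $1/4$ in every context. An adversary who sees past
rewards can choose $c_t\supseteq\{\xi_1,\dots,\xi_{t-1}\}$. Then arm $2$ always
has index at least $1$, while arm $1$ has index $\omega(n)$ after $n$ pulls. So
arm $1$ is pulled at most $1+2\log T$ times, and the expected regret is at
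least $(T-1-2\log T)/2$.

\section{Conclusion}

We obtained both regret bounds for \ucb{} from two facts: a costly round is
rarely informed by many earlier rounds, and at most $\overline\lambda K$ rounds
can be chosen so that none informs another. The counting step uses nothing
about the algorithm beyond inequality \eqref{eq:good}. It would be interesting
to find an equally short analysis of Thompson sampling with cross-learning,
where that inequality does not follow directly from optimism.

\end{document}
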